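# Online and Oblivious Versions of the Generalized Rota Exchange Property

Claude

*Autonomous unpublished manuscript*

The generalized Rota exchange property of Lee, Sviridenko and Vondrák concerns subsets of a matroid base $A$ that cover each element $q$ times. It exchanges each of them for a subset of another base $B$, so that each element of $B$ is also covered $q$ times. We ask how much the choice of one exchange must know about the other sets. It needs no knowledge of later sets: the exchanges can be chosen online, deterministically and in polynomial time, with no loss. It does need knowledge of earlier sets. Suppose that the sets have at most $p$ elements and that each exchange is drawn at random knowing only its own set. For every fixed $p\ge3$, the best possible blow-up of the expected load on $B$, in the worst matroid of rank $r$, is $r^{1-1/(p-1)}$ up to logarithmic factors. It lies between $\Omega(\sqrt{\log r})$ and $O(\log r)$ for $p=2$, and it is $\Theta(r/\log r)$ for sets of arbitrary size. For binary matroids and fixed $p$ it is $O(r^{1-1/\lceil p/2\rceil}\log r)$, which is polynomially smaller when $p\ge4$.

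The upper bounds combine a halving argument on parallel classes with a random sequence of single-element exchanges. The lower bounds use matroids built from random expanders and, for $p=2$, a Boolean function of low sensitivity.

*Key words:* matroid; base exchange; online algorithm; oblivious algorithm; congestion

*MSC2000 Subject Classification:* Primary: 05B35; Secondary: 68R05, 90C27

---

**Introduction.** Let $\mathcal M$ be a matroid of rank $r$ with bases $A$ and $B$. We call $Y\subseteq B$ an *exchange* for $X\subseteq A$ if $X\cup(B\setminus Y)$ is independent. The *load* of an element in a family of sets is the number of members that contain it, counted with repetition. Lee, Sviridenko and Vondrák [18, Lemma 2.6] proved that if every element of $A$ has load $q$ in $A_1,\dots,A_m\subseteq A$, then these sets have exchanges $B_1,\dots,B_m$ in which every element of $B$ has load $q$. They applied this to sets of bounded size in order to analyze local search under $k$ matroid constraints.

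Their proof obtains all of the $B_i$ from one application of the matroid union theorem, so each $B_i$ may depend on the entire family. We determine how much of this dependence is necessary, by considering two restricted kinds of rule. Both know $\mathcal M$, $A$ and $B$.

An *online rule* chooses $B_i$ knowing only $A_1,\dots,A_i$. An *oblivious rule* fixes in advance, for each $X\subseteq A$ with $|X|\le p$, a probability distribution for an exchange $Y(X)$. It has *congestion* at most $c$ if the following holds for every $q$ and every family $A_1,\dots,A_m$ of such sets with loads at most $q$: each element of $B$ has expected load at most $cq$ in $Y(A_1),\dots,Y(A_m)$. The terminology is borrowed from oblivious routing [21]. Let $c_p(r)$ be the worst case, over all pairs of bases in matroids of rank at most $r$, of the best achievable congestion. We write $c_\infty(r)$ when the sizes are unrestricted.

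We assume that $A$ and $B$ are disjoint, since common elements can be exchanged for themselves and then contracted. We also assume that the ground set is $A\cup B$. The rank function is denoted by $\operatorname{rk}$, and $\chi(X)$ is the incidence vector of $X$. We write $\log$ for $\log_2$. When $p$ is fixed, implied constants may depend on $p$. For background on matroids and polymatroids, see [23].

**Previous Results** Brualdi [4] showed that there is a bijection $\varphi:A\to B$ such that $B-\varphi(a)+a$ is a base for every $a\in A$. This is an oblivious rule for single elements, so $c_1(r)=1$. The multiple exchange property is due to Brylawski [5], Greene [11] and Woodall [25], and its extension to partitions to Greene and Magnanti [12]. That extension, the case $q=1$, can be proved one part at a time and is therefore already online. Further exchange theorems appear in [16, 20], and recent local-search analyses for $k$ matroids appear in [9, 24].

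Oblivious exchange is built into the $k$-exchange systems of Feldman, Naor, Schwartz and Ward [8]. There, one bipartite graph of degree at most $k$ is fixed between two solutions, and every set can be exchanged for its neighborhood. Such a graph gives an oblivious rule of congestion at most $k$. Strongly base orderable matroids have such graphs with $k=1$. Bonin and Savitsky [3] study the matroids in which one bijection serves all sets of bounded size. Bérczi and Schwarcz [2] study sparse graphs that have an edge inside every circuit of $A\cup B$. For general matroids and $p\ge2$, we know of no earlier estimate of the growth of $c_p(r)$ beyond the trivial bound $c_p(r)\le r$.

**Our Results and Techniques** Our first result is that the generalized Rota exchange property holds online (Theorem 2.1). The rule needs to know neither $m$ nor $q$, and at all times the load vector on $B$ is majorized by the load vector on $A$. The proof treats a nested sequence of sets as the worst possible continuation. This idea is in the spirit of Ryser's construction of 0/1 matrices [22] and of the online list-coloring theorem of Lasoń and Lubawski [17].

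Our main result determines the exponent of the oblivious congestion for every set size.

| Set size | Lower bound | Upper bound |
|---|---|---|
| $p=2$ | $\Omega(\sqrt{\log r})$ | $O(\log r)$ |
| fixed $p\ge3$ | $\Omega\big(r^{1-\frac1{p-1}}/\log r\big)$ | $O\big(r^{1-\frac1{p-1}}(\log r)^{\frac1{p-1}}\big)$ |
| unrestricted | $\Omega(r/\log r)$ | $O(r/\log r)$ |

Thus Brualdi's theorem extends to pairs with a logarithmic loss, while for triples the loss is about $\sqrt r$. For fixed $p$, the upper bound can be realized by a single graph as in [8], at the cost of one more logarithmic factor (Corollary 3.1). Binary matroids have a strictly smaller exponent for every fixed $p\ge4$ (Theorem 4.1).

Several ingredients are adapted from other settings. Sampling a set that contains most of a small circuit goes back to Katz and Trevisan [14]. The exponent $1-1/(p-1)$ also governs the locally correctable spanoids of Dvir, Gopi, Gu and Wigderson [7]. Our random exchange sequence is the one underlying the residual random greedy algorithm [6]. The argument for binary matroids follows lower-bound proofs for locally decodable codes [10, 15]. The matroids of Lemma 5.1 are a case of a construction of Balcan and Harvey [1].

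In §1, we reduce the problem to covering circuits by weighted pairs. In §2, we prove the online property. In §3, we construct oblivious rules for general matroids, and in §4 for binary matroids. In §5, we prove the lower bounds.

## 1. Some Useful Properties of Exchanges.

For $X\subseteq A$ and $S\subseteq B$, let
$$\nu(X,S)=|X|+|S|-\operatorname{rk}(X\cup S).$$
Because $X$ and $S$ are independent, $\nu(X,S)\le\min\{|X|,|S|\}$. Let $\mathcal K_X$ be the dual of $(\mathcal M/X)|B$. Its bases are the exchanges for $X$ of size $|X|$, and its rank function is
$$g_X(S)=\operatorname{rk}(X\cup(B\setminus S))-|B\setminus S|=|X|-\nu(X,B\setminus S).\tag{1}$$

For a nonnegative matrix $P$ indexed by $A\times B$, let $P(X,S)=\sum_{a\in X,\,b\in S}P(a,b)$. Rows correspond to $A$ and columns to $B$. We call $P$ a *$p$-cover* if $P(C\cap A,C\cap B)\ge1$ for every circuit $C$ with $|C\cap A|\le p$. Every circuit meets both $A$ and $B$. We identify a bipartite graph on $A\cup B$ with its 0/1 matrix.

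**Lemma 1.1** *Let $P\ge0$ have column sums at most $\gamma$.*

*(i) If $P(X,S)\ge\nu(X,S)$ for all $S$ and all $X$ with $|X|\le p$, then there is an oblivious rule of congestion at most $\gamma$. Here $p=\infty$ is allowed.*

*(ii) If $P$ is a $p$-cover, then there is an oblivious rule of congestion at most $p\gamma$.*

*Proof.* Fix $X$, and let $y(b)=\sum_{a\in X}P(a,b)$. By Edmonds' formula (see [23]), the maximum of $z(B)$ over the points $z\le y$ in the independent set polytope of $\mathcal K_X$ equals $\min_S\big(g_X(B\setminus S)+y(S)\big)$. Under the hypothesis of (i), this is at least $|X|$ by (1). Hence some convex combination of bases of $\mathcal K_X$ is dominated by $y$. We use it as the distribution of $Y(X)$. The expected load of $b$ is then at most $\sum_i\sum_{a\in A_i}P(a,b)\le q\gamma$.

For (ii), suppose that $|X|\le p$ and $\nu(X,S)\ge1$. Then $X\cup S$ contains a circuit, so $pP(X,S)\ge p\ge\nu(X,S)$. Apply (i) to $pP$. □

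**Lemma 1.2** *Suppose that for every ordering of $B$ there is a graph that is a $p$-cover and has, for each $j$, at most $\gamma j$ edges at the last $j$ elements. Then some convex combination of these graphs is a $p$-cover with column sums at most $\gamma$.*

*Proof.* Given a probability vector $w$ on $B$, order $B$ by increasing $w$. Then $w$ is a nonnegative combination of incidence vectors of final segments. So the graph for this ordering satisfies $\sum_b w(b)\deg(b)\le\gamma$. By the minimax theorem, one convex combination of the graphs satisfies this inequality for all $w$. A convex combination of $p$-covers is a $p$-cover. □

**Lemma 1.3** *Let $X_1,\dots,X_N\subseteq A$ have size at most $p$, and let $S_1,\dots,S_N\subseteq B$ satisfy $\nu(X_j,S_j)\ge t$. Suppose that each pair $(a,b)$ lies in at most $\mu$ of the sets $X_j\times S_j$. Then every oblivious rule has congestion at least $Nt/(\mu r)$.*

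*Proof.* If $Y$ is an exchange for $X_j$, then $X_j\cup(S_j\setminus Y)$ is independent, so $|Y\cap S_j|\ge t$. Therefore
$$\sum_{b\in B}\ \sum_{j:\,b\in S_j}\Pr[b\in Y(X_j)]\ \ge\ Nt.$$
For some $b$, the inner sum is at least $Nt/r$. The family $\{X_j:b\in S_j\}$ has loads at most $\mu$. □

## 2. An Online Exchange Property.

For a monotone, integer-valued submodular function $g$ on $B$ with $g(\emptyset)=0$, let
$$Q(g)=\{z\in\mathbb R^B:\ z(S)\le g(S)\ \text{for all } S,\ \ z(B)=g(B)\}.$$
We use the following consequence of polymatroid intersection (see Chapters 44, 46 and 47 of [23]). Every integer point of $Q(g+g')$ is the sum of an integer point of $Q(g)$ and an integer point of $Q(g')$. Such a decomposition can be found in polynomial time, given oracles for $g$ and $g'$.

For $u\in\mathbb Z_+^A$, let $L_t(u)=\{a:u(a)\ge t\}$ and $g_u=\sum_{t\ge1}g_{L_t(u)}$. Note that $g_u(B)=u(A)$.

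**Lemma 2.1** *For $u\in\mathbb Z_+^A$ and $X\subseteq A$, we have $Q(g_{u+\chi(X)})\subseteq Q(g_u+g_X)$. Moreover, $g_{u+\chi(A)}(S)=g_u(S)+|S|$ for all $S\subseteq B$.*

*Proof.* Fix $S$, and let $f(Z)=g_Z(S)$ for $Z\subseteq A$. By (1), $f$ is submodular, $f(\emptyset)=0$ and $f(A)=|S|$. Write $L_t=L_t(u)$, so that $L_0=A$. We have $L_t(u+\chi(X))=L_t\cup(X\cap L_{t-1})$, and hence
$$f\big(L_t(u+\chi(X))\big)\ \le\ f(L_t)+f(X\cap L_{t-1})-f(X\cap L_t).$$
Summing over $t\ge1$ gives $g_{u+\chi(X)}(S)\le g_u(S)+g_X(S)$. Equality holds for $S=B$, which proves the inclusion. For the second claim, the level sets of $u+\chi(A)$ are $A,L_1,L_2,\dots$ □

> **Input:** Bases $A,B$ of a matroid given by an independence oracle, and sets $A_1,A_2,\ldots\subseteq A$ arriving one at a time.
>
> 1. Set $u\leftarrow0\in\mathbb Z^A$ and $v\leftarrow0\in\mathbb Z^B$.
> 2. When $A_i$ arrives:
>    - (i) Set $u\leftarrow u+\chi(A\setminus A_i)$.
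>    - (ii) Find a base $B_i$ of $\mathcal K_{A_i}$ with $v+\chi(B\setminus B_i)\in Q(g_u)$.
>    - (iii) Output $B_i$, and set $v\leftarrow v+\chi(B\setminus B_i)$.

Figure 1: The online exchange procedure

Recall that $z$ is *majorized* by $z'$ if the two vectors have the same total and, for every $j$, the $j$ largest entries of $z$ sum to at most the $j$ largest entries of $z'$.

**Theorem 2.1** *The procedure of Figure 1 outputs an exchange $B_i$ for each $A_i$, in polynomial time. For every $i$, the load vector of $B_1,\dots,B_i$ is majorized by that of $A_1,\dots,A_i$. In particular, whenever all loads on $A$ are at most $q$, or are exactly $q$, the same holds on $B$.*

*Proof.* We show that $v\in Q(g_u)$ after every step. This holds initially. Suppose that it holds when $A_i$ arrives, and let $u'=u+\chi(A\setminus A_i)$. Because $u+\chi(A)=u'+\chi(A_i)$, Lemma 2.1 gives
$$v+\chi(B)\ \in\ Q(g_{u+\chi(A)})\ \subseteq\ Q(g_{u'}+g_{A_i}).$$
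Hence $v+\chi(B)=v'+\chi(B_i)$, where $v'\in Q(g_{u'})$ and $B_i$ is a base of $\mathcal K_{A_i}$. This is what step (ii) requires. The decomposition takes polynomial time, since $u'$ has at most $r$ distinct nonempty level sets.

After any step, and for every $S\subseteq B$,
$$v(S)\ \le\ g_u(S)\ \le\ \sum_{t\ge1}\min\{|S|,|L_t(u)|\}.$$
The right-hand side is the sum of the $|S|$ largest entries of $u$. Also $v(B)=u(A)$, so $v$ is majorized by $u$. The two load vectors are $i\chi(B)-v$ and $i\chi(A)-u$, and the result follows. □

## 3. Oblivious Exchange Rules.

### 3.1 Pairs.

**Lemma 3.1** *There is a $2$-cover whose row and column sums are at most $2(1+\log r)$.*

*Proof.* Fix an ordering $b_1,\dots,b_r$ of $B$. For $0\le t\le r$, let $T_t=\{b_{t+1},\dots,b_r\}$ and $\mathcal M_t=(\mathcal M/T_t)|A$. This matroid has rank $t$. A non-loop of $\mathcal M_{t-1}$ is a non-loop of $\mathcal M_t$, and its parallel class can only shrink. We join $a$ to $b_t$ in two cases:

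- $a$ is a loop of $\mathcal M_{t-1}$ but not of $\mathcal M_t$;
- $a$ is a non-loop of $\mathcal M_{t-1}$, and its parallel class in $\mathcal M_t$ is at most half as large as its class in $\mathcal M_{t-1}$.

Each $a$ has degree at most $1+\log r$.

Let $C$ be a circuit such that $X=C\cap A$ has at most two elements, and let $b_t$ be the first element of $C\cap B$. Then $C\subseteq X\cup T_{t-1}$, so $\operatorname{rk}(X\cup T_t)=\operatorname{rk}(X\cup T_{t-1})$. Thus the rank of $X$ is larger in $\mathcal M_t$ than in $\mathcal M_{t-1}$. Either an element of $X$ stops being a loop, or $X$ consists of two non-loops that are parallel in $\mathcal M_{t-1}$ but not in $\mathcal M_t$. In the second case, one of their two new classes is at most half of the old class. In both cases, $b_t$ is joined to an element of $X$. So the graph is a $2$-cover.

The matroid $\mathcal M_{r-j}$ has $r$ elements and at least $r-j$ parallel classes of non-loops. Hence at least $r-2j$ of these classes are singletons. Their elements are not joined to any of the last $j$ elements of $B$. So at most $2j(1+\log r)$ edges meet the last $j$ elements, and Lemma 1.2 applies. □

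### 3.2 Larger sets.

We use the following random process, with a parameter $m<r$. Let $a_1,\dots,a_m$ be a uniformly random sequence of distinct elements of $A$, and let $R_i=\{a_1,\dots,a_i\}$. We construct sets $Y_i=\{b_1,\dots,b_i\}$ such that $R_i\cup(B\setminus Y_i)$ is a base. The sets $A\setminus R_{i-1}$ and $B\setminus Y_{i-1}$ are bases of $\mathcal M/R_{i-1}$. Before looking at $a_i$, we fix a Brualdi bijection $\varphi_i$ from the first to the second. We then put $b_i=\varphi_i(a_i)$. At the end, let $R=R_m$ and $Y=Y_m$.

For $X\subseteq A$ and $S\subseteq B$, let $\mathcal E(X,S)$ be the event that $X\subseteq R$, and that $b_i\in S$ only if $a_i\in X$.

**Lemma 3.2** *If $|X|<m$ and $|X|+|S|<r-m$, then*
$$\Pr[\mathcal E(X,S)]\ \ge\ \Big(\frac{m-|X|}{r}\Big)^{|X|}\Big(1-\frac{|S|}{r-m-|X|}\Big)^{m}.$$

*Proof.* The first factor is a lower bound on $\Pr[X\subseteq R]$. Condition on this event and on the positions of the elements of $X$. At any other position $i$, given the past, $a_i$ is uniform on $A\setminus(X\cup R_{i-1})$. This set has at least $r-m-|X|$ elements, and $\varphi_i$ maps at most $|S|$ of them into $S$. □

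**Lemma 3.3** *For fixed $p\ge2$, there is a $p$-cover whose row and column sums are $O\big(r^{1-1/(p-1)}(\log r)^{1/(p-1)}\big)$.*

*Proof.* By Lemma 3.1, we may assume that $p\ge3$. We may also assume that $r$ is large, since the all-ones matrix $\mathbf 1$ is a $p$-cover. Let $s=(r/\log r)^{1/(p-1)}$, and run the process with $m=\lfloor r/(4s)\rfloor$.

Define a random matrix $W$ as follows. Put $W(a_i,b_i)=1$ for each $i$. On $(A\setminus R)\times(B\setminus Y)$, use the $2$-cover that Lemma 3.1 gives for the minor $(\mathcal M/R)\backslash Y$. All other entries are zero. The row and column sums of $W$ are at most $2(1+\log r)$. We claim that
$$P=\tfrac1s\mathbf 1+2(8s)^{p-2}\,\mathbb E[W]$$
is a $p$-cover. Its row and column sums are $O(r/s+s^{p-2}\log r)$, as required.

Let $C$ be a circuit, with $X=C\cap A$, $S=C\cap B$ and $|X|\le p$. If $|S|>s$, the first term of $P$ suffices. Otherwise, choose $X'\subseteq X$ with $|X'|=\max\{|X|-2,0\}$. For large $r$, Lemma 3.2 gives
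$$\Pr[\mathcal E(X',S)]\ \ge\ (8s)^{-(p-2)}\Big(1-\frac{2ms}{r}\Big)\ \ge\ \tfrac12(8s)^{-(p-2)}.$$
It remains to show that $W(X,S)\ge1$ on this event. If some $b_i$ lies in $S$, then $a_i\in X'$, and we are done. Otherwise $S\cap Y=\emptyset$. Then $C\setminus R$ is a dependent set of the minor with at most two elements in $A$. It contains a circuit of the minor, and the $2$-cover gives that circuit weight at least $1$. □

**Theorem 3.1** *For every fixed $p\ge2$, we have $c_p(r)=O\big(r^{1-1/(p-1)}(\log r)^{1/(p-1)}\big)$. Moreover, $c_\infty(r)=O(r/\log r)$.*

*Proof.* The first claim follows from Lemmas 3.3 and 1.1(ii).

For the second, let $r$ be large and $s=\frac1{10}\log r$. Run the process with $m=\lfloor r/2\rfloor$, and let $W$ be the matching $\{(a_i,b_i):1\le i\le m\}$. Put $P=\frac1s\mathbf 1+\sqrt r\,\mathbb E[W]$. Its column sums are $O(r/\log r)$. By Lemma 1.1(i), it suffices to show that $P(X,S)\ge\nu(X,S)$ for all $X$ and $S$.

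If $\max\{|X|,|S|\}>s$, then $|X||S|/s\ge\min\{|X|,|S|\}\ge\nu(X,S)$. Otherwise, Lemma 3.2 gives
$$\Pr[\mathcal E(X,S)]\ \ge\ 3^{-s}(1-3s/r)^{r/2}\ \ge\ (3e^2)^{-s}\ \ge\ r^{-1/2}.$$
On this event, $X\cup(S\setminus Y)$ is contained in the base $R\cup(B\setminus Y)$, so $|Y\cap S|\ge\nu(X,S)$. Every element of $Y\cap S$ is matched to an element of $X$. Hence $W(X,S)\ge\nu(X,S)$. □

**Corollary 3.1** *For fixed $p\ge2$, there is a bipartite graph on $A\cup B$ of maximum degree $O\big(r^{1-1/(p-1)}(\log r)^{p/(p-1)}\big)$ in which the neighborhood of every $X\subseteq A$ with $|X|\le p$ is an exchange for $X$.*

*Proof.* Take $P$ from Lemma 3.3, and let $\lambda=3p\ln(2r)$. Include each edge $(a,b)$ independently with probability $\min\{1,\lambda P(a,b)\}$. A Chernoff bound gives the degree estimate with high probability.

For $|X|=\min\{p,r\}$, the circuits in $X\cup B$ are the complements of the hyperplanes of a matroid of rank at most $p$. So there are at most $(2r)^{p-1}$ of them. Hence at most $(2r)^{2p}$ circuits have $p$ or fewer elements in $A$. Each of these contains no edge with probability at most $e^{-\lambda}=(2r)^{-3p}$. So with high probability all of them contain an edge. In that case, for $|X|\le p$, the set $X$ together with its non-neighbors in $B$ contains no circuit. □

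## 4. Oblivious rules for binary matroids.

**Lemma 4.1** *Fix $k\ge1$. Let $A'$ be a set of $n$ elements, and let $\psi$ be an $\mathbb F_2$-linear map from the subsets of $A'$ to $\mathbb F_2^{\,r}$. For each $t$, let $\mathcal F_t$ be a family of pairwise disjoint sets $Z\subseteq A'$ such that $|Z|\le2k$ and the first nonzero coordinate of $\psi(Z)$ is $t$. Then $\sum_t|\mathcal F_t|=O(n^{2-1/k}\log 2n)$.*

*Proof.* Give each element of $A'$ its own $2k$ dummy elements. Pad each $Z\in\mathcal F_t$ to size exactly $2k$, using dummies of one of its elements. The members of $\mathcal F_t$ remain disjoint. Let $R$ contain each real or dummy element independently with probability $\eta=\frac12n^{-1/k}$. Write $\psi(R\cap A')=(\xi_1,\dots,\xi_r)$.

Let $E_t$ be the event that some padded member of $\mathcal F_t$ has exactly $k$ elements in $R$. Each member has this property with probability at least $\eta^k(1-\eta)^k\ge4^{-k}/n$, independently of the others. Since $|\mathcal F_t|\le n$, we get $\Pr[E_t]\ge4^{-k}|\mathcal F_t|/(2n)$.

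On $E_t$, complement $R$ inside the first such member. This is a probability-preserving involution of $E_t$. It fixes $\xi_1,\dots,\xi_{t-1}$ and changes $\xi_t$. Hence the conditional entropy $H(\xi_t\mid\xi_1,\dots,\xi_{t-1})$ is at least $\Pr[E_t]$. By the chain rule,
$$\sum_t\Pr[E_t]\ \le\ H(R\cap A')\ \le\ n\eta\log(e/\eta)=O(n^{1-1/k}\log2n).\qquad\square$$

**Theorem 4.1** *For fixed $p$, every pair of bases in a binary matroid of rank $r\ge2$ has an oblivious rule of congestion $O\big(r^{1-1/\lceil p/2\rceil}\log r\big)$.*

*Proof.* Let $k=\lceil p/2\rceil$, and fix an ordering $b_1,\dots,b_r$ of $B$. Represent $\mathcal M$ so that this is the standard basis of $\mathbb F_2^{\,r}$. Let $\sigma(X)$ be the sum of the vectors in $X\subseteq A$. Then $\sigma$ is a linear bijection, and every circuit $C$ satisfies $\sigma(C\cap A)=\chi(C\cap B)$.

Let window $i\ge0$ consist of the indices $t$ with $2^i\le r-t+1<2^{i+1}$, and put $n=\min\{r,2^{i+1}-1\}$. The sets $X$ for which $\sigma(X)$ is supported on the last $n$ coordinates form a subspace of dimension $n$. Choose $A'\subseteq A$ with $|A'|=n$ so that $X\mapsto X\cap A'$ is a bijection from this subspace onto the subsets of $A'$. For $X$ in the subspace, define $\psi(X\cap A')=\sigma(X)$. For each $t$ in the window, take a maximal family $\mathcal F_t$ as in Lemma 4.1, and join $b_t$ to all elements of its members.

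Let $C$ be a circuit with $|C\cap A|\le p$, and let $b_t$ be the first element of $C\cap B$. In the window of $t$, the set $C\cap A'$ is eligible for $\mathcal F_t$. By maximality, it meets a member of $\mathcal F_t$. So the graph is a $p$-cover.

By Lemma 4.1, window $i$ contributes $O(2^i\,r^{1-1/k}\log r)$ edges. The last $j$ elements lie in windows with $2^i\le j$, so they meet $O(j\,r^{1-1/k}\log r)$ edges. Now apply Lemmas 1.2 and 1.1(ii). □

## 5. Tightness of analysis.

We first give a condition under which prescribed dependencies can be realized in a matroid. The construction is that of [1], and we include a short proof. Given $X_1,\dots,X_N\subseteq A$ and $S_1,\dots,S_N\subseteq B$, and a set $J\subseteq[N]$, write $X(J)=\bigcup_{j\in J}X_j$ and $S(J)=\bigcup_{j\in J}S_j$.

**Lemma 5.1** *Let $A$ and $B$ be disjoint sets of size $r$, and let $t$ and $\ell$ be positive integers. Suppose that*

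*(a) $|X(J)|\ge t|J|$ and $|S(J)|\ge t|J|$ whenever $|J|\le\ell$;*

*(b) $|X(J)|+|S(J)|\ge r+t|J|$ whenever $\ell<|J|\le2\ell$.*

*Then some matroid has $A$ and $B$ as bases and satisfies $\nu(X_j,S_j)\ge t$ for all $j$.*

*Proof.* For $U\subseteq A\cup B$, define
$$h(U,J)=|U\cup X(J)\cup S(J)|-t|J|,\qquad \operatorname{rk}(U)=\min\Big\{r,\ \min_{|J|\le\ell}h(U,J)\Big\}.$$
By (a), $\operatorname{rk}(\emptyset)=0$. Adding an element to $U$ increases $\operatorname{rk}(U)$ by $0$ or $1$.

We check submodularity on $U$ and $U'$. If either set has value $r$, the inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. Then
$$h(U,J)+h(U',J')\ \ge\ h(U\cup U',J\cup J')+h(U\cap U',J\cap J').$$
The last term is at least $\operatorname{rk}(U\cap U')$. The term before it is at least $\operatorname{rk}(U\cup U')$, by definition if $|J\cup J'|\le\ell$ and by (b) otherwise. So $\operatorname{rk}$ is the rank function of a matroid.

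By (a), $\operatorname{rk}(A)=\operatorname{rk}(B)=r$. Taking $J=\{j\}$ gives $\operatorname{rk}(X_j\cup S_j)\le|X_j|+|S_j|-t$. □

Below, "with high probability" refers to $r\to\infty$. We use standard tail bounds for a binomial variable $Z$. These are $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\,\mathbb E Z$, the bound $\Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/8}$, and Hoeffding's inequality.

**Proposition 5.1** *For every fixed $p\ge3$, we have $c_p(r)=\Omega\big(r^{1-1/(p-1)}/\log r\big)$.*

*Proof.* Let
$$\ell=\Big\lfloor\tfrac18\,r^{(p-2)/(p-1)}\Big\rfloor,\qquad N=\ell r,\qquad\theta=\frac{3\ln r}{\ell}.$$
Let each $X_j$ be the set of outcomes of $p$ uniform draws from $A$. Let each $S_j$ contain each element of $B$ with probability $\theta$. All choices are independent. We show that the conditions of Lemma 5.1, with $t=1$, hold with high probability.

For $1\le j\le2\ell$, put
$$u_j=\binom Nj\binom rj\Big(\frac jr\Big)^{pj}\ \le\ \Big(e^2\,\ell\,(j/r)^{p-2}\Big)^{j}\ \le\ 4^{-j}.$$
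The last inequality uses $\ell^{p-1}\le r^{p-2}/8^{p-1}$.

The probability that some $J$ of size $j$ has $|X(J)|<j$ is at most
$$\binom Nj\binom r{j-1}\Big(\frac jr\Big)^{pj}\ \le\ \frac{2j}{r}\,u_j.$$
The sum over $j\le2\ell$ is $O(1/r)$. Since $\theta r\ge24\ln r$ and $N\le r^2$, the probability that some $J$ of size $j\le\ell$ has $|S(J)|<j$ is at most $(Nr)^je^{-\theta j(r-j)}\le r^{-9j}$. This proves (a). It also shows that $|X(J)|\ge|J|$ for all $|J|\le2\ell$.

Given this, a failure of (b) consists of a set $J$ of size $j\in(\ell,2\ell]$ and an integer $d\ge0$, such that $|X(J)|=j+d$ and $S(J)$ misses at least $d+1$ elements of $B$. For fixed $j$ and $d$, the probability of this is at most
$$\binom Nj\binom r{j+d}\Big(\frac{j+d}{r}\Big)^{pj}\cdot r^{d+1}e^{-\theta j(d+1)}\ \le\ u_j\,(e^pr)^d\cdot r^{-2(d+1)}.$$
The sum over $j$ and $d$ is $O(r^{-2})$. This proves (b).

Finally, the number of sets $X_j\times S_j$ that contain a given pair is binomial, with mean at most $Np\theta/r=3p\ln r$. With high probability, it is at most $\mu=18p\ln r$ for every pair. Lemmas 5.1 and 1.3 now give congestion at least $\ell/(18p\ln r)$. □

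**Proposition 5.2** *We have $c_\infty(r)=\Omega(r/\log r)$.*

*Proof.* Let $s=400\ln r$, $\theta=s/r$, $N=r^2$, $t=\lfloor s/20\rfloor$ and $\ell=\lceil4/\theta\rceil$. For large $r$, we have $\ell\le5/\theta$. Put each element of $A$ into each $X_j$, and each element of $B$ into each $S_j$, independently with probability $\theta$.

For $|J|=j\le\ell$, both $|X(J)|$ and $|S(J)|$ are binomial with mean at least $r(1-e^{-j\theta})\ge js/6$. Each is less than $js/12$ with probability at most $e^{-js/48}\le r^{-8j}$. There are at most $r^{2j}$ such sets $J$, so (a) holds with high probability.

For $|J|=\ell$, both means are at least $0.98r$. Each variable is less than $3r/4$ with probability at most $e^{-r/10}$. There are at most $N^\ell\le e^{r/40}$ such sets $J$, so with high probability all of these variables are at least $3r/4$. This gives (b), because $2\ell t\le r/2$.

The number of sets $X_j\times S_j$ that contain a given pair has mean $s^2$. With high probability, it is at most $6s^2$ for every pair. Lemmas 5.1 and 1.3 give congestion at least $rt/(6s^2)$. □

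For pairs, we use the AND–OR function, the standard example of a Boolean function with high degree and low sensitivity (see [19, 13]).

**Proposition 5.3** *For every $k\ge1$, there is a binary matroid of rank $r=2^{k^2}$ in which every oblivious rule for pairs has congestion at least $k/2$. Hence $c_2(r)=\Omega(\sqrt{\log r})$.*

*Proof.* Split $k^2$ Boolean variables into $k$ blocks of size $k$. Let $f(x)=1$ if some block of $x$ is all ones, and let $f(x)=0$ otherwise. At every point, at most $k$ single-bit changes alter the value of $f$. The number of zeros of $f$ is $(2^k-1)^k$, so the number of ones is odd.

Define a matrix $U$ over $\mathbb F_2$ by $U_{yx}=f(x+y)$, for $x,y\in\mathbb F_2^{k^2}$. The diagonal entries of $U^2$ equal $1$. For $y\ne z$, the terms of $\sum_xf(x+y)f(x+z)$ cancel in the pairs $\{x,\,x+y+z\}$. So $U^2=I$, and $U$ is invertible. Let $B=\{b_y\}$ be the standard basis, and let $A=\{a_x\}$ be the set of columns of $U$.

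For each of the $N=k^2r/2$ edges $\{x,x'\}$ of the cube, take
$$X=\{a_x,a_{x'}\},\qquad S=\{b_y:f(x+y)\ne f(x'+y)\}.$$
The vectors of $X\cup S$ sum to zero, so $\nu(X,S)\ge1$. A pair $(a_x,b_y)$ lies in one set $X\times S$ for each single-bit change that alters $f$ at $x+y$. Thus Lemma 1.3 applies with $t=1$ and $\mu=k$. □

The exponent of $c_p(r)$ is now determined for every $p$, but logarithmic gaps remain for each fixed $p\ge2$. For $p=2$, a different choice of $f$ cannot close the gap. A function with an odd number of ones has full degree, so by Huang's theorem [13] its sensitivity is at least $k$.

By Theorem 4.1, the matroids of Proposition 5.1 are not binary when $p\ge4$ and $r$ is large. We do not know whether, for some fixed $p$, binary matroids can force congestion polynomial in $r$.

## References

[1] M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization, *SIAM J. Comput.* 47(3) (2018), 703–754.

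[2] K. Bérczi, T. Schwarcz. Partitioning into common independent sets via relaxing strongly base orderability, arXiv:2302.01445, 2023.

[3] J. Bonin, T. Savitsky. An infinite family of excluded minors for strong base-orderability, *Linear Algebra Appl.* 488 (2016), 396–429.

[4] R. Brualdi. Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* 1 (1969), 161–167.

[5] T. Brylawski. Some properties of basic families of subsets, *Disc. Math.* 6 (1973), 333–341.

[6] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints, *SODA 2014*, 1433–1452.

[7] Z. Dvir, S. Gopi, Y. Gu, A. Wigderson. Spanoids – an abstraction of spanning structures, and a barrier for LCCs, arXiv:1809.10372, 2018.

[8] M. Feldman, J. Naor, R. Schwartz, J. Ward. Improved approximations for $k$-exchange systems, *ESA 2011*, 784–798.

[9] M. Feldman, J. Ward. Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy, arXiv:2602.08473, 2026.

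[10] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval, *Computational Complexity* 15 (2006), 263–296.

[11] C. Greene. A multiple exchange property for bases, *Proc. Amer. Math. Soc.* 39 (1973), 45–50.

[12] C. Greene, T. Magnanti. Some abstract pivot algorithms, *SIAM J. Appl. Math.* 29 (1975), 530–539.

[13] H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture, *Ann. of Math.* 190 (2019), 949–955.

[14] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes, *STOC 2000*, 80–86.

[15] I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument, *J. Comput. System Sci.* 69 (2004), 395–420.

[16] M. Lasoń. List coloring of matroids and base exchange properties, *European J. Combin.* 49 (2015), 265–268.

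[17] M. Lasoń, W. Lubawski. On-line list coloring of matroids, *Disc. Appl. Math.* 217 (2017), 353–355.

[18] J. Lee, M. Sviridenko, J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties, *Math. Oper. Res.* 35(4) (2010), 795–806.

[19] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials, *Computational Complexity* 4 (1994), 301–313.

[20] T. Oki, T. Schwarcz. Generalizing the multiple exchange property for matroid bases, arXiv:2511.16021, 2025.

[21] H. Räcke. Minimizing congestion in general networks, *FOCS 2002*, 43–52.

[22] H. Ryser. Combinatorial properties of matrices of zeros and ones, *Canad. J. Math.* 9 (1957), 371–377.

[23] A. Schrijver. Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.

[24] N. Singer, T. Thiery. Submodular maximization over many matroids via ordered local search, arXiv:2607.00843, 2026.

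[25] D. Woodall. An exchange theorem for bases of matroids, *J. Comb. Theory, Ser. B* 16 (1974), 227–228.
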